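\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\title{A Short Proof of the Regret Bound for Bandits with Bounded Arm Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a one-page proof of the theorem of Roy Chaudhuri and Kalyanakrishnan that their algorithm UCB-M, which keeps statistics for only $M$ out of $K$ arms, has regret $O(KM+(K^{3/2}/M)\sqrt{T\log(T/KM)})$. The original proof imports two theorems on UCB1, one for cumulative regret and one for simple regret, and develops a separate estimate from each. We use neither. A single random variable controls both kinds of regret on every sample path, and Hoeffding's inequality bounds its mean in a few lines. The resulting bound has explicit constants and holds for every $T\ge K$. As a separate application, we show that the algorithm's random shuffle makes it minimax optimal up to logarithmic factors for large $T$, even when $M=2$.
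\end{abstract}

\section{Introduction}

In this paper, we revisit regret minimisation in stochastic multi-armed bandits when only a few arms can be remembered at a time. The algorithm UCB-M of \citet{RK} runs UCB1 on a small set of arms, retains the most played one, and replaces the others. Its analysis has to account for two losses: pulling a poor arm, and retaining a poor arm. We show that one elementary estimate accounts for both. We first fix the setting and then list our contributions.

\paragraph{Background and Problem Setup.}
There is a set $\A$ of $K$ arms. Each pull of an arm $a$ returns an independent sample from an unknown distribution on $[0,1]$ with mean $\mu_a$. For $S\subseteq\A$ we write $\mu_S=\max_{a\in S}\mu_a$, and we put $\mu^*=\mu_{\A}$.

\paragraph{Cumulative Regret Minimisation.}
If $a_1,a_2,\dots$ are the arms pulled, the regret after $T$ pulls is
\[
R_T^*=\E\sum_{t=1}^T(\mu^*-\mu_{a_t}).
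\]
The algorithm is not told $T$.

\paragraph{Arm Memory.}
Statistics may be held for at most $M$ arms, which form the \emph{arm memory}, and only those arms may be pulled. An evicted arm may be loaded again, but its statistics are lost. We assume $2\le M<K$ throughout.

\paragraph{Contributions.}
\begin{enumerate}
\item In Section~\ref{sec:main} we prove the main theorem of \citet[Theorem 4.1]{RK}, for the same algorithm, from Hoeffding's inequality alone. The proof consists of one lemma and one geometric sum. It also covers the horizons $K\le T\le KM^2(M+2)$, which the original statement excludes.
\item In Section~\ref{sec:random} we take the shuffle into account. This replaces the factor $K^{3/2}/M$ by $\sqrt K\ln K$, at an additive cost of $O(K^{3/2})$. The main proof does not depend on this section.
\end{enumerate}
We discuss earlier work next, and explain the idea of the proof in Section~\ref{sec:intuition}.

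\section{Related Work}

Bandits with finite memory go back at least to \citet{Cover}. \citet{Liau} obtained gap-dependent regret bounds with a constant number of words, and \citet{RK} gave the distribution-free bound studied here. Later work treats the arms as a stream and determines the effect of the number of passes \citep{Maiti,Agarwal,He}. With enough passes, other algorithms achieve a better dependence on $K$ than the bound for UCB-M, but those results do not bound the regret of UCB-M itself.

The only earlier proof of this bound that we know is that of \citet{RK}. It rests on the cumulative-regret theorem for UCB1 \citep{Auer} and on the simple-regret theorem for its most played arm \citep[Theorem 3]{Bubeck}. Two corollaries and five lemmas then count phases and sub-phases, track the expected best mean in memory, and sum the two parts of the regret separately. \citet{Rathod} follows the same plan for a variant with fewer passes. \citet{Ji}, studying a different problem, retain an arm drawn according to the frequencies of play. For that rule the expected simple regret equals the cumulative regret per pull, an identity that does not hold for the most played arm.

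We keep from \citet{RK} the idea of following the retained arms back to a visit of an optimal arm. Our confidence events are those of \citet{Auer}. Looking at the last pull of an arm and then using concavity is the textbook treatment of UCB with a known horizon \citep[Chapter 1]{Slivkins}, and the pigeonhole bound for the most played arm is used by \citet{Bubeck}. What we add is Lemma~\ref{lem:Q}, which makes these steps available for the anytime rule UCB1, for all arms at once, and its use along each sample path. Section~\ref{sec:random} relies on the classical count of records in a random permutation \citep{Renyi}. Random order has been exploited before in selection with one retained candidate \citep{Falahatgar}.

\section{Key Intuitions}
\label{sec:intuition}

Consider $b$ pulls on a set $S$ of at most $M$ arms. Let $N_a$ be the number of pulls of $a$, and let $\Delta_a=\mu_S-\mu_a$ be its gap \emph{within} $S$. Define
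\[
Q=\max_{a\in S}N_a\Delta_a^2,\qquad \varepsilon=\sqrt{MQ/b}.
\]
We call $\varepsilon$ the \emph{slack} of the run.

\paragraph{One Quantity for Two Regrets.}
A most played arm $\hat a$ has $N_{\hat a}\ge b/M$. Also, $\sum_a\sqrt{N_a}\le\sqrt{Mb}$ by the Cauchy--Schwarz inequality. Hence, on every sample path,
\begin{equation}
\label{eq:slack}
\Delta_{\hat a}\le\sqrt{Q/N_{\hat a}}\le\varepsilon
\qquad\text{and}\qquad
\frac1b\sum_{a\in S}N_a\Delta_a\le\frac{\sqrt Q}{b}\sum_{a\in S}\sqrt{N_a}\le\varepsilon .
\end{equation}
So the retained arm and the average pull each fall short of $\mu_S$ by at most the slack. The regret per pull in any run is therefore at most the slack accumulated since an optimal arm was in memory.

\paragraph{The Maximum Inside the Expectation.}
The usual analysis of UCB1 shows that $\E[N_a\Delta_a^2]\le 8\ln b+O(1)$ for each arm. We need the same bound for the maximum over arms. It holds because a failure of the confidence intervals at time $t$ can account for at most $t$ pulls, and failures are rare enough that these costs have a bounded expected sum.

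\section{Analysis for Finite Bandit Instances}
\label{sec:main}

We recall the algorithm, state the theorem, and prove it.

\subsection{Algorithm}

On a set $S$, UCB1 first pulls each arm once. Afterwards, when $t$ pulls have been made in the run, it pulls an arm of largest \emph{index}. The index of an arm with $s$ pulls so far is its average reward plus $\sqrt{2\ln t/s}$.

UCB-M works in phases $w=1,2,\dots$. Phase $w$ has $h$ sub-phases, each of which is a fresh run of UCB1 for $b_w$ pulls, where
\[
h=\Big\lceil\frac{K-1}{M-1}\Big\rceil,\qquad b_w=2^{w-1}M(M+2).
\]
Since $K/M\le (K-1)/(M-1)\le 2K/M$, we have
\begin{equation}
\label{eq:h}
K/M\le h\le 3K/M .
\end{equation}

\begin{algorithm}[ht]
\caption{UCB-M \citep{RK}. Ties are broken arbitrarily.}
\label{alg}
\begin{algorithmic}
\STATE Draw a uniformly random ordering $\pi$ of $\A$, and set $\hat a=\pi(1)$.
\FOR{$w=1,2,\dots$}
\STATE Set $c=\hat a$, and list the arms other than $c$ in the order $\pi$.
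\STATE Cut the list into blocks $B_1,\dots,B_h$ of $M-1$ arms (the last may be shorter).
\FOR{$j=1,\dots,h$}
\STATE Run UCB1 afresh on $S=B_j\cup\{\hat a\}$ for $b_w$ pulls.
\STATE Set $\hat a$ to be a most played arm of this run.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

In this section, the order of the arms and the boundaries of the blocks play no role. We use only the following two properties.\footnote{Algorithm~\ref{alg} follows the description in the text of \citet{RK}; (P2) is the design requirement recorded in their Lemma A.1. Their printed pseudo-code has an indexing slip in the last block: read literally with $K=3$ and $M=2$, it never loads the third arm. Our proof applies to every way of forming the memories that satisfies (P1) and (P2).}
\begin{itemize}
\item[(P1)] Each sub-phase uses at most $M$ arms, including the most played arm retained from the preceding sub-phase, if there is one.
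\item[(P2)] In each phase, every arm is in memory at least once.
\end{itemize}

\subsection{Regret-Analysis}

\begin{theorem}
\label{thm:main}
For $2\le M<K$ and every $T\ge K$, UCB-M satisfies
\[
R_T^*\le 6KM+250\,\frac{K^{3/2}}{M}\sqrt{T\ln\frac{2MT}{K}} .
\]
In particular, for $T>KM^2(M+2)$,
\[
R_T^*=O\Big(KM+\frac{K^{3/2}}{M}\sqrt{T\log\frac{T}{KM}}\Big).
\]
\end{theorem}

The only result we quote is the inequality of \citet{Hoeffding}: the average of $s$ independent $[0,1]$-valued variables differs from its mean by more than $x\ge0$ with probability at most $2e^{-2sx^2}$.

\begin{lemma}
\label{lem:Q}
If UCB1 makes $b\ge k$ pulls on a fixed set $S$ of $k$ arms, then $\E[Q]\le 8\ln b+5$.
\end{lemma}

\begin{proof}
Draw an infinite sequence of rewards for each arm in advance, and let $\hat\mu_{a,s}$ be the average of the first $s$ rewards of $a$. Call an integer $t\ge k$ \emph{bad} if $|\hat\mu_{a,s}-\mu_a|>\sqrt{2\ln t/s}$ for some $a\in S$ and $1\le s\le t$. By Hoeffding's inequality and a union bound,
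\begin{equation}
\label{eq:bad}
\Pr\{t\text{ is bad}\}\le kt\cdot 2t^{-4}=2k\,t^{-3}.
\end{equation}
Take an arm $a$ with $N_a\ge2$, and let $t$ be the number of pulls in the run before the last pull of $a$. Then $k\le t<b$ and $N_a-1\le t$. If $t$ is bad, we simply use $(N_a-1)\Delta_a^2\le t$. Otherwise, a best arm of $S$ has index at least $\mu_S$ at that moment, while $a$ has index at most $\mu_a+2\sqrt{2\ln t/(N_a-1)}$. Since $a$ was chosen,
\begin{equation}
\label{eq:good}
(N_a-1)\Delta_a^2\le 8\ln b .
\end{equation}
As $\Delta_a\le1$, every arm, including those pulled only once, satisfies
\[
N_a\Delta_a^2\le 1+8\ln b+\sum_{t\ge k}t\,\mathbf 1\{t\text{ is bad}\}.
\]
The right side does not depend on $a$, so it bounds $Q$. By \eqref{eq:bad}, the sum has expectation at most $2k\sum_{t\ge k}t^{-2}\le 2k(k^{-2}+k^{-1})\le4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W$ be the phase containing pull $T$. We let the algorithm finish this phase, which can only increase the regret. Phase 1 costs at most $hb_1\le 3K(M+2)\le6KM$, so we may assume $W\ge2$.

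Let $\sigma_w$ be the sum of the slacks of the $h$ sub-phases of phase $w$. Given the past, each sub-phase is a run of UCB1 on a fixed set. As $b_w\ge8$, Lemma~\ref{lem:Q} gives it $\E[Q]\le11\ln b_w$. By Jensen's inequality,
\begin{equation}
\label{eq:sigma}
\E[\sigma_w]\le h\sqrt{11M\ln b_w/b_w}.
\end{equation}

Fix a sub-phase of a phase $w\ge2$. By (P2), the best mean in memory was $\mu^*$ in some sub-phase of phase $w-1$. By (P1) and the first half of \eqref{eq:slack}, the best mean in memory drops after each sub-phase by at most the slack of that sub-phase. By the second half of \eqref{eq:slack}, the average of $\mu^*-\mu_{a_t}$ over our fixed sub-phase is therefore at most $\sigma_{w-1}+\sigma_w$, on every sample path.

Phase $w$ has $hb_w$ pulls. Using $b_{w+1}=2b_w$, then \eqref{eq:sigma} and $\sum_{w\le W}\sqrt{b_w}\le(2+\sqrt2)\sqrt{b_W}$, we obtain
\[
R_T^*-6KM\le\sum_{w=2}^W hb_w\,\E[\sigma_{w-1}+\sigma_w]
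\le 3h\sum_{w=1}^W b_w\,\E[\sigma_w]
\le 34\,h^2\sqrt{Mb_W\ln b_W}.
\]
Phase $W-1$ was completed within the horizon, so $hb_W/2\le T$. With \eqref{eq:h}, this gives $b_W\le 2T/h\le 2MT/K$, and hence
\[
34\,h^2\sqrt{Mb_W\ln b_W}\le 34\sqrt{2h^3MT\ln\frac{2MT}{K}}
\le 250\,\frac{K^{3/2}}{M}\sqrt{T\ln\frac{2MT}{K}} .
\]
Finally, if $T>KM^2(M+2)$, then $x=T/(KM)$ exceeds $M(M+2)$. Thus $2MT/K=2M^2x\le x^3$, which gives the second statement.
\end{proof}

\section{Analysis for Randomly Ordered Arms}
\label{sec:random}

The proof above allows a loss at every sub-phase, as it must cover arms that arrive in decreasing order of their means. After the shuffle in Algorithm~\ref{alg}, only $O(\ln K)$ of these losses accumulate on average.

\begin{theorem}
\label{thm:random}
For $2\le M<K$ and every $T\ge K$, Algorithm~\ref{alg} satisfies
\[
R_T^*=O\Big(KM+K^{3/2}+(\ln K)\sqrt{KT\ln\frac{2MT}{K}}\Big).
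\]
\end{theorem}

For $T\ge\max\{K^2,KM^2\}$ the last term dominates. It is within logarithmic factors of the $\Omega(\sqrt{KT})$ minimax lower bound, which holds even with unlimited memory \citep{AuerEXP}.

Fix a strict ranking of the arms by their means, breaking ties independently of $\pi$. Consider a phase, with starting arm $c$, and an index $j\le h$. Call an arm of the list $B_1,\dots,B_j$ a \emph{record} if it outranks all later arms of that list. Let $\rho_j$ be the number of records, and let $\hat a_j$ be the arm retained from sub-phase $j$.

\begin{lemma}
\label{lem:records}
In every phase, and for every $j\le h$, the following hold.
\begin{enumerate}
\item[(a)] If every sub-phase of the phase has $\Delta_{\hat a}\le\eta$, then $\mu_{\hat a_j}\ge\mu_a-(2\rho_j+1)\eta$ for all $a\in\{c\}\cup B_1\cup\dots\cup B_j$.
\item[(b)] $\E[\rho_j]\le 3+2\ln K$.
\end{enumerate}
\end{lemma}

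Appendix~\ref{app} proves the lemma and derives Theorem~\ref{thm:random} from it.

\section{Conclusion}

The regret bound for UCB-M follows from one fact about UCB1, namely that $\max_a N_a\Delta_a^2$ has logarithmic expectation. The proof of Theorem~\ref{thm:main} uses nothing else about the allocation strategy, so any other strategy with this property has the same guarantee up to a constant. Taking the shuffle into account brings UCB-M within logarithmic factors of the minimax rate for large horizons. We do not know whether the factor $\ln K$ or the term $K^{3/2}$ in Theorem~\ref{thm:random} is necessary.

\appendix
\section{Proofs from Section~\ref{sec:random}}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:records}]
(a) Let $i$ be the index of the block containing $a$, with $i=1$ if $a=c$. Then $a$ is in memory in sub-phase $i$, so $\mu_{\hat a_i}\ge\mu_a-\eta$. If $\hat a_i=\hat a_j$, we stop. Otherwise, the arm that first displaces $\hat a_i$ lies in $B_{i+1}\cup\dots\cup B_j$ and has mean at least $\mu_a-2\eta$. The top-ranked arm $a'$ of this union is then a record with $\mu_{a'}\ge\mu_a-2\eta$, and we repeat the argument from $a'$. Each repetition reaches a record in a strictly later block. We therefore stop after at most $\rho_j$ repetitions, having lost at most $2\rho_j\eta+\eta$.

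(b) The list has the fixed length $p=\min\{j(M-1),K-1\}$. It is either $\pi(1),\dots,\pi(p)$, or $\pi(1),\dots,\pi(p+1)$ with $c$ deleted. If $\pi(q)$ is a record and $q\le p$, then only $c$ can outrank it among $\pi(q+1),\dots,\pi(p)$. So $\pi(q)$ is one of the top two of $\pi(q),\dots,\pi(p)$. This last event does not involve $c$, and has probability at most $2/(p-q+1)$. Allowing one more record for $\pi(p+1)$, we get
\[
\E[\rho_j]\le1+\sum_{q=1}^p\frac{2}{p-q+1}\le3+2\ln K .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Define $W$ and $\sigma_w$ as in the proof of Theorem~\ref{thm:main}. Again we finish phase $W$ and assume $W\ge2$. Put $m_w=b_w/M$, which is an integer and at least $4$, and put $\eta_w=\sqrt{8\ln b_w/(m_w-1)}$.

In a sub-phase of phase $w$, the retained arm has at least $m_w$ pulls, so at least $m_w-1$ pulls precede its last one. By \eqref{eq:good}, $\Delta_{\hat a}\le\eta_w$ unless some $t\ge m_w-1$ is bad. By \eqref{eq:bad}, this exception has probability at most
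\[
2M\sum_{t\ge m_w-1}t^{-3}\le\frac{M}{(m_w-2)^2}\le\frac{4M}{m_w^2}.
\]
A union bound over the $h\le3K/M$ sub-phases and Lemma~\ref{lem:records} now give, for each $j$,
\[
\E\big[\mu_{\{c\}\cup B_1\cup\dots\cup B_j}-\mu_{\hat a_j}\big]\le
\lambda_w:=(7+4\ln K)\,\eta_w+\min\{1,\,12K/m_w^2\}.
\]

Let $S$ be the memory in sub-phase $j$ of a phase $w\ge2$, and let $c$ be the starting arm of that phase. Applied at the end of phase $w-1$, the last display gives $\E[\mu^*-\mu_c]\le\lambda_{w-1}$. Applied in phase $w$, it gives $\E[\mu_c-\mu_S]\le\lambda_w$, because $\hat a_j\in S$. By the second half of \eqref{eq:slack},
\[
R_T^*\le6KM+\sum_{w=2}^W\Big(hb_w(\lambda_{w-1}+\lambda_w)+b_w\E[\sigma_w]\Big).
\]
Using $hb_w\le3Km_w$, $m_w=2m_{w-1}$ and \eqref{eq:sigma}, the sum is at most a constant times
\[
K\ln K\sum_{w=1}^W\sqrt{m_w\ln b_w}\;+\;K\sum_{w=1}^W\min\{m_w,\,K/m_w\}.
\]
The first sum is at most a constant times its last term, in which $m_W\le2T/K$ and $b_W\le2MT/K$. The terms of the second sum are at most $\sqrt K$ and decay geometrically on both sides of $m_w=\sqrt K$, so that sum is $O(\sqrt K)$. The theorem follows.
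\end{proof}

\end{document}
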